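\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{One-Bit $k$-Means Clustering of Arbitrary Bounded Data:\\ The Minimax Rate for up to Quasi-Polynomially Many Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

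\begin{abstract}
Each of $n$ arbitrary points in the unit ball of $\R^p$ is encoded separately into $B\le p$ bits, with shared randomness, and a decoder must assign a cluster label to every point. We determine the minimax additive excess $k$-means cost of the labels, up to universal constants, when $B$ exceeds a constant, $2\le k\le B^{\log B}$ and $n\ge(kB)^4$. There is a phase transition at $k=\sqrt B$: the rate is $k/B$ below it and $\sqrt{\log k/(B\log B)}$ above it. The upper bound is attained by a dithered one-bit quantizer followed by ordinary $k$-means, and the lower bound holds for all encoders. For every $k$ and polynomially large $n$, excess cost $\epsilon$ can be reached with $O(\log k/(\epsilon^2\log(1/\epsilon)))$ bits per point, which is below the Johnson--Lindenstrauss order $\epsilon^{-2}\log k$. The saving comes from a structural theorem. In any $t$-optimal $k$-means solution in the unit ball, the centers that are within $t$ of being nearest to a typical point have the packing numbers of a set of dimension $O(1+\log k/\log(1/t))$, at all scales above a power of $t$.
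\end{abstract}

\section{Introduction}

Chen and Yang \cite{CY} recently showed that the labels of a symmetric two-component sub-Gaussian mixture can be recovered from one bit per entry, and they asked about more components in general position. In applications the data may follow no mixture model at all. For example, $k$-means is run directly on quantized embedding vectors \cite{KB}, with no promise of separation. When there are no true labels, a natural requirement is that the labels computed from the bits be almost as good, on the original data, as the best ones. This leads to the question
\[
\textit{How many bits per point does it take to cluster an arbitrary data set?}
\]

Let $X=[x_1,\dots,x_n]$ have columns in the unit ball of $\R^p$. For a labeling $z\in[k]^n$, let $\bar x_j$ be the mean of the points with label $j$, and set
\[
\cost_X(z)=\frac1n\sum_{i=1}^n\|x_i-\bar x_{z_i}\|^2,\qquad
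\Ex_X(z)=\cost_X(z)-\min_{z'\in[k]^n}\cost_X(z').
\]
A \emph{$B$-bit protocol} consists of measurable encoders $f_i:\R^p\to\{0,1\}^B$ and a decoder that maps $(f_i(x_i))_{i\le n}$ to a labeling $\hat z$. All of them may depend on a shared random seed. One bit per entry is the case $B=p$. We study the minimax risk
\[
\mathcal R(n,p,k,B)=\inf_{\text{$B$-bit protocols}}\ \sup_X\ \E\,\Ex_X(\hat z).
\]
Our main result is that for $p\ge B\ge B_0$, where $B_0$ is a universal constant, and $n\ge(kB)^4$,
\begin{equation}\label{eq:main}
\mathcal R(n,p,k,B)\asymp
\begin{cases}
\dfrac kB, & 2\le k\le\sqrt B,\\[3mm]
\sqrt{\dfrac{\log k}{B\log B}}, & \sqrt B\le k\le B^{\log B}.
\end{cases}
\end{equation}
In particular, with one bit per entry and any fixed $a\ge1/2$, the price of quantization for $k=\lceil p^a\rceil$ clusters is of order $p^{-1/2}$, with no logarithmic factor.

The main content of the paper is the second line of \eqref{eq:main}, together with the lower bounds. A message of $B$ bits determines an inner product to accuracy about $B^{-1/2}$. Choosing the nearest of $k$ centers should therefore cost $\sqrt{\log k/B}$, and for arbitrary centers known only to the decoder it does (Remark \ref{rem:given}). Clustering is cheaper because near-optimal centers are not arbitrary: they cannot be nearly tied, in many different directions, at a typical data point. Theorem \ref{thm:ties} makes this quantitative. It is classical that exactly optimal centers put no mass on exact ties \cite{GL}. Quantitative control of near ties is usually imposed as a margin assumption \cite{Lev}, whereas here it is a consequence of near-optimality.

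Besides \cite{CY}, the closest results concern oblivious compression. Makarychev, Makarychev and Razenshteyn \cite{MMR}, improving on \cite{CEMMP}, showed that $O(\epsilon^{-2}\log(k/\epsilon))$ random real coordinates preserve the cost of every clustering within a factor $1+\epsilon$. Alon and Klartag \cite{AK} determined the number of bits needed to preserve all inner products to within $\epsilon$, which is $O(\epsilon^{-2}\log n)$ per point. We know of no earlier guarantee for arbitrary high-dimensional data that uses fewer than order $\epsilon^{-2}\log k$ bits per point. Our guarantee is additive, and it concerns only the labeling that is returned. It also needs $n$ to be much larger than $k$, while the lower bounds in \cite{MMR} have $n=k+1$.

Other work has different targets. These include the centers computed from a pooled one-bit sketch \cite{SJ}, a bit representation of the whole cost function \cite{ZTHH}, and clustering or coresets under additive noise \cite{CL,HLVYZ}. The minimax rate for learning centers from unquantized samples was found in \cite{CQ}.

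\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\BB$ for the closed unit ball. Logarithms are natural. The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ involve only universal constants. The Gaussian width of a finite set $A$ is $w(A)=\E\max_{a\in A}\ip ag$, where $g$ is standard Gaussian. The packing number $M(A,\delta)$ is the largest size of a subset of $A$ with pairwise distances at least $\delta$.

\noindent\textbf{Overview.} Section \ref{sec:main} gives the protocol, its guarantees and the theorem on near ties. Section \ref{sec:lower} gives the lower bound, and Section \ref{sec:concl} lists what remains open. Full proofs are in the appendices.

\section{Main Results}\label{sec:main}

We assume only the following about the data.

\begin{assumption}\label{ass}
The points $x_1,\dots,x_n\in\R^p$ are deterministic and lie in $\BB$. Also $n\ge2$ and $k\ge2$.
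\end{assumption}

For $i\in[n]$ and $l\in[B]$, draw independent $g_{il}\sim N(0,I_p)$ and $h_{il}\sim N(0,1)$. The bits of $x_i$ and its reconstruction are
\begin{equation}\label{eq:quant}
\dot x_{il}=\sign\Big(\ip{g_{il}}{x_i}+\sqrt{1-\|x_i\|^2}\,h_{il}\Big),\qquad
y_i=\sqrt{\frac\pi2}\,\frac1B\sum_{l=1}^B\dot x_{il}\,g_{il}.
\end{equation}
This is the linear estimator of one-bit compressed sensing \cite{PV}, combined with the lift of the ball to a sphere used in \cite{NS}. The lift acts as a dither whose level depends on the point, and it makes $y_i$ unbiased. Different points use independent vectors $g_{il}$.

\begin{algorithm}[ht]
\caption{One-bit $k$-means}\label{alg}
\begin{algorithmic}[1]
\Require The bits $\dot x_{il}$, the vectors $g_{il}$, the number of clusters $k$
\State Form $Y=[y_1,\dots,y_n]$ by \eqref{eq:quant}
\State Let $\hat z$ minimize $\cost_Y(z)$ over $z\in[k]^n$
\Ensure $\hat z$
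\end{algorithmic}
\end{algorithm}

\subsection{Recovery Guarantees}

Define
\[
r(k,B)=\min\Bigg\{\frac kB,\ \sqrt{\frac{\log k}{B\log(e+B/\log k)}}\Bigg\}.
\]
For $B\ge B_0$ and $k\le B^{\log B}$, this has the order of the right-hand side of \eqref{eq:main}.

\begin{theorem}[Excess cost]\label{thm:upper}
Under Assumption \ref{ass}, for every $1\le B\le p$ the output of Algorithm \ref{alg} satisfies
\[
\E\,\Ex_X(\hat z)\lesssim r(k,B)+\sqrt{\frac{kp\log n}{nB}}.
\]
\end{theorem}

At one bit per entry the last term is $\sqrt{k\log n/n}$. When $p$ is much larger than $B$, a common random projection before quantization removes the dependence on $p$.

\begin{corollary}[Excess cost in any dimension]\label{cor:free}
If $k\ge2$, $1\le B\le p$ and $n\ge(kB)^4$, then $\mathcal R(n,p,k,B)\lesssim r(k,B)$.
\end{corollary}

\begin{rem}\label{rem:CY}
The proof also covers the quantizer of \cite{CY}, namely $y_i=\lambda\,\sign(x_i+\tau_i)$ with independent $\tau_i\sim{\rm Unif}[-\lambda,\lambda]^p$. If $\lambda\in[p^{-1/2},1]$ bounds all entries of $X$ in absolute value, Theorem \ref{thm:upper} holds with $B$ replaced by $\lambda^{-2}$. After a Haar rotation, the entries are $O(\sqrt{\log(np)/p})$ with high probability.
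\end{rem}

\begin{rem}
We make no claim about running time. If the second line of Algorithm \ref{alg} is solved only approximately, the proof adds $2\,\E\,\Ex_Y(\hat z)$ to the bound.
\end{rem}

\subsection{Near Ties in Near-Optimal Solutions}

Call a set $\CC$ of at most $k$ centers \emph{$t$-optimal} if
$\frac1n\sum_i\min_{c\in\CC}\|x_i-c\|^2\le\min_z\cost_X(z)+t$.
The centers that are nearly tied at $x_i$ form the set
\begin{equation}\label{eq:Ni}
N_i=\Big\{c\in\CC:\ \|x_i-c\|^2\le\min_{c'\in\CC}\|x_i-c'\|^2+t\Big\}.
\end{equation}

\begin{theorem}[Near ties are low-dimensional]\label{thm:ties}
Under Assumption \ref{ass}, let $0<t\le1/2$ and let $\CC\subset\BB$ be $t$-optimal. Put $d=1+\log k/\log(1/t)$. For each $\delta$ with $2t^{1/16}\le\delta\le1$, all but at most $Ct^{1/8}n$ indices $i$ satisfy
\begin{equation}\label{eq:packing}
M(N_i,\delta)\le(4/\delta)^{Cd}.
\end{equation}
Moreover,
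\begin{equation}\label{eq:width}
\frac1n\sum_{i=1}^nw(N_i)\lesssim\sqrt d.
\end{equation}
\end{theorem}

Without near-optimality, $w(N_i)$ can be of order $\sqrt{\log k}$ for every $i$. The bound \eqref{eq:packing} has the form of Haussler's packing bound for a class of VC dimension $d$ \cite{Hau}, although there is no set system here and the proof is different.

\subsection{Technical Overview (Theorems \ref{thm:upper} and \ref{thm:ties})}

{\bf (A) Reduction to Gaussian noise.} The second moment explained by a labeling is a convex function of the data. This bounds the excess cost by the increase in the best explained second moment when Gaussian noise of level $\sigma\asymp B^{-1/2}$ is added. Translating all centers by the same vector shows that, for large $n$, the increase is $O(k\sigma^2)$. This elementary step is a global form of the second-order optimality condition (cf.\ \cite{Pol}). For many clusters the increase is instead governed by $\sigma$ times the average of $w(N_i)$.

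{\bf (B) Residuals at tied points are spread out.} Move each center a little, with an independent random sign. A point with two nearly tied centers can choose the one that moved in its favor, which is a gain of first order. Near-optimality limits this gain. As a result, the residuals $x_i-c$ of the tied points around a center $c$ cannot share a direction.

{\bf (C) A tensor-valued random walk.} Suppose that many points have $m$ well-separated, nearly tied centers. Walk alternately from centers to points and back, and average the tensor product of the squared residuals over $j$ steps. Separation and positivity keep the squared norm of this average above $e^{-O(j^2)}$, for $j$ up to order $\log m$. By (B), each step contributes a factor $t^{\Omega(1)}$ against any fixed test tensor. Only $k$ test tensors are needed, one for each starting center. Comparing the two estimates gives $\log m\lesssim1+\log k/\log(1/t)$.

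\section{Minimax Lower Bound}\label{sec:lower}

\begin{theorem}[Minimax lower bound]\label{thm:lower}
There is a universal constant $B_0$ such that, if $p\ge B\ge B_0$, $2\le k\le B^{\log B}$ and $n\ge(kB)^4$, then $\mathcal R(n,p,k,B)\gtrsim r(k,B)$.
\end{theorem}

Together with Corollary \ref{cor:free}, this proves \eqref{eq:main}.

\begin{rem}
We can invert the rate. Let $\epsilon$ be below a small universal constant, and let $p$ and $n$ exceed a fixed polynomial in $k/\epsilon$. Then expected excess cost $\epsilon$ is achievable with a number of bits per point of order
\[
\min\Big\{\frac k\epsilon,\ \frac{\log k}{\epsilon^2\log(1/\epsilon)}\Big\}
\]
for every $k\ge2$. This order is necessary when $k\le(1/\epsilon)^{\log(1/\epsilon)}$. For larger $k$ we do not know whether it is necessary.
\end{rem}

\begin{rem}\label{rem:given}
Suppose instead that the decoder, but not the encoders, is given $k$ arbitrary centers in $\BB$ and must assign each point to one of them. Under the conditions of Theorem \ref{thm:lower}, the worst-case loss relative to nearest-center assignment is $\gtrsim\sqrt{\log k/B}$; see Step 1 of Appendix \ref{app:lower}. So the upper bound cannot be obtained from a guarantee that holds for all sets of centers.
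\end{rem}

\noindent\emph{Overview of the proof of Theorem \ref{thm:lower}.}
We build a configuration with near-optimal centers and many exact ties. We rotate it at random, and add an independent random unit vector to each tied point. The best labeling breaks each tie according to this vector. A message of $B$ bits in dimension $B$ loses a constant fraction of that advantage. The main work is to show that the decoder cannot recover the loss by using other centers. The configurations adapt the graph and set-system embeddings used in hardness proofs for $k$-means \cite{ACKS,CKL}.

\section{Conclusion}\label{sec:concl}

For bounded data, polynomially large $n$, and at most one bit per entry, we have found the minimax excess $k$-means cost for up to $B^{\log B}$ clusters. The rate is governed by the geometry of near ties at near-optimal centers. The main open question is whether Theorem \ref{thm:ties} can be improved when $\log k\gg\log^2(1/t)$, which is the range where our lower bound stops. The optimal dependence on $n$ is also open. Our results concern cost and do not contain the exponential misclassification rates of \cite{CY}, which rely on a mixture model.

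\appendix

\section{Proof of Theorem \ref{thm:upper} (Excess Cost)}\label{app:upper}

The following notation is used in all appendices. Let $P_z$ be the orthogonal projection of $\R^n$ onto the vectors that are constant on each cluster of $z$. The $i$-th column of $XP_z$ is $\bar x_{z_i}$. Put
\[
G_X(z)=\frac1n\|XP_z\|_F^2,\qquad G(X)=\max_{z\in[k]^n}G_X(z).
\]
Both are convex in $X$, and $\Ex_X(z)=G(X)-G_X(z)$. For a center $c$ and a finite set $\CC$, put
\[
\varphi_c(x)=2\ip cx-\|c\|^2,\qquad\varphi_\CC=\max_{c\in\CC}\varphi_c,\qquad\Phi_X(\CC)=\frac1n\sum_i\varphi_\CC(x_i).
\]
Since $\varphi_c(x)=\|x\|^2-\|x-c\|^2$, we have $G_X(z)=\frac1n\sum_i\varphi_{\bar x_{z_i}}(x_i)$ and $G(X)=\max_{|\CC|\le k}\Phi_X(\CC)$. A set $\CC$ of at most $k$ centers is $t$-optimal exactly when $\Phi_X(\CC)\ge G(X)-t$.

Let $\sigma=\sqrt{8\pi/B}$ and $\epsilon=2\sigma\sqrt{2\log k}$. Since $\Ex_X\le1$, we may assume that $\epsilon\le1/4$ and $kp\log n\le nB$.

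\subsubsection*{Step 1. Reduction to Gaussian Noise}

The argument of the sign in \eqref{eq:quant} is standard normal and has covariance $x_i$ with $g_{il}$. Hence $\E Y=X$. Let $Z$ be a $p\times n$ standard Gaussian matrix. We claim that for every convex $F$ of polynomial growth,
\begin{equation}\label{eq:cx}
\E F\big(2(Y-X)\big)\le\E F(\sigma Z).
\end{equation}
Let $Y'$ be an independent copy of $Y$. Obtain $S$ and $S'$ from $Y$ and $Y'$ by multiplying the $(i,l)$ summand of both by the same independent random sign. Then $Y-Y'$ has the law of $S-S'$, so
\[
\E F(2(Y-X))\le\E F(2(S-S'))\le\tfrac12\E F(4S)+\tfrac12\E F(-4S').
\]
The matrices $4S$ and $-4S'$ have the law of $\sigma Z$, which proves \eqref{eq:cx}. For the quantizer in Remark \ref{rem:CY}, symmetrizing each entry makes $S$ equal in law to $\lambda\,\sign(Z)=\lambda\sqrt{\pi/2}\,\E[Z\mid\sign(Z)]$. Jensen's inequality then gives \eqref{eq:cx} with $B=\lambda^{-2}$.

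By convexity, $G_X(\hat z)\ge2G_Y(\hat z)-G_{2Y-X}(\hat z)\ge2G(Y)-G(2Y-X)$. Also $\E G(Y)\ge G(X)$. With \eqref{eq:cx}, this gives
\begin{equation}\label{eq:red}
\E\,\Ex_X(\hat z)\le\E G(X+\sigma Z)-G(X).
\end{equation}

\subsubsection*{Step 2. Passing to Fixed Centers}

Expanding the square gives
$G_{X+\sigma Z}(z)=\frac1n\sum_i\varphi_{\bar x_{z_i}}(x_i+\sigma Z_i)+\frac{\sigma^2}n\|ZP_z\|_F^2$.
The means $\bar x_j$ lie in $\BB$. So Lemma \ref{lem:chi} yields
\[
\E G(X+\sigma Z)\le\E\sup_{\CC}\Phi_{X+\sigma Z}(\CC)+\sigma^2(4\log k+2kp/n),
\]
where $\CC$ ranges over subsets of $\BB$ of size at most $k$.

Round the centers to a $1/n$-net of $\BB$ of size at most $(3n)^p$. This changes $\varphi_\CC(y)$ by at most $(2\|y\|+2)/n$. For fixed $\CC$, the map $Z\mapsto\Phi_{X+\sigma Z}(\CC)$ is $2\sigma/\sqrt n$-Lipschitz. By Lemma \ref{lem:gauss}(i),
\[
\E\sup_\CC\Phi_{X+\sigma Z}(\CC)\le\sup_\CC\E\Phi_{X+\sigma Z}(\CC)+2\sigma\sqrt{\frac{2kp\log(3n)}n}+\frac{4+2\sigma\sqrt p}n.
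\]
Our assumptions give $\sigma^2\log k\lesssim r(k,B)$. Since $B\le p$, the other error terms are $\lesssim\sqrt{kp\log n/(nB)}$. It remains to prove, for each fixed $\CC$, that
\[
\Delta:=\E\Phi_{X+\sigma Z}(\CC)-G(X)\lesssim r(k,B).
\]

\subsubsection*{Step 3. Few Clusters}

For any $v$ we have $\varphi_c(x+v)=\varphi_{c-v}(x)+2\ip vx+\|v\|^2$. Therefore
\[
\frac1n\sum_i\varphi_\CC(x_i+v)\le G(X)+\frac2n\sum_i\ip v{x_i}+\|v\|^2.
\]
Let $v$ be the projection of $\sigma g$ onto the span of $\CC$, where $g\sim N(0,I_p)$. Taking expectations gives $\Delta\le k\sigma^2\lesssim k/B$. This finishes the proof when $k\le B^{1/4}$, because then $r(k,B)\asymp k/B$.

\subsubsection*{Step 4. Many Clusters}

Let $k>B^{1/4}$. By Lemma \ref{lem:gauss}(i), $\E\Phi_{X+\sigma Z}(\CC)\le\Phi_X(\CC)+\epsilon$. So $\Delta\le0$ unless $\CC$ is $\epsilon$-optimal. In that case $\CC$ is also $t$-optimal for $t=\sqrt\epsilon\le1/2$.

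Define $N_i$ by \eqref{eq:Ni} and put $\Gamma=\max_{c\in\CC}|\ip cg|$. Treating the centers inside and outside $N_i$ separately gives
\begin{align*}
\varphi_\CC(x_i+\sigma g)-\varphi_\CC(x_i)
&\le\max\Big\{2\sigma\max_{c\in N_i}\ip cg,\ 2\sigma\Gamma-t\Big\}\\
&\le2\sigma\max_{c\in N_i}\ip cg+(4\sigma\Gamma-t)_+.
\end{align*}
We have $\E(4\sigma\Gamma-t)_+\le4\sigma^2\E\Gamma^2/t\lesssim\epsilon^{3/2}$. By \eqref{eq:width},
\[
\Delta\lesssim\sigma\sqrt{1+\frac{\log k}{\log(1/\epsilon)}}+\epsilon^{3/2}\lesssim\sqrt{\frac{\log k}{B\log(e+B/\log k)}}.
\]
The last step uses $\log(1/\epsilon)\asymp\log(e+B/\log k)\lesssim\log k$ and $\epsilon^{3/2}\lesssim\epsilon/\sqrt{\log(1/\epsilon)}$. Together with Step 3, this proves the theorem. \qed

\section{Proof of Corollary \ref{cor:free} (Excess Cost in Any Dimension)}

Let $q=kB^2$. We have $r(k,B)\gtrsim1/B$, and $n\ge(kB)^4$ gives $\sqrt{kq\log n/(nB)}\lesssim1/B$. So Theorem \ref{thm:upper} suffices when $p\le q$.

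For $p>q$, let $\Pi$ be a shared $q\times p$ matrix with independent $N(0,1/q)$ entries. Apply the protocol to $\tilde x_i=\Pi x_i/\lambda_i$, where $\lambda_i=\max\{1,\|\Pi x_i\|\}$. Put $\xi_{ij}=\ip{\Pi x_i}{\Pi x_j}-\ip{x_i}{x_j}$. Then $\E\xi_{ij}^2\le2/q$ and $\lambda_i-1\le|\xi_{ii}|$. Hence
$|\ip{\tilde x_i}{\tilde x_j}-\ip{x_i}{x_j}|\le|\xi_{ij}|+|\xi_{ii}|+|\xi_{jj}|$.
Since $\|P_z\|_F\le\sqrt k$,
\[
\E\max_z|G_{\tilde X}(z)-G_X(z)|\le\frac{\sqrt k}n\,\E\|\tilde X^T\tilde X-X^TX\|_F\le3\sqrt{2k/q}\lesssim1/B.
\]
Now apply Theorem \ref{thm:upper} to $\tilde X$, conditionally on $\Pi$. \qed

\section{Proof of Theorem \ref{thm:ties} (Near Ties Are Low-Dimensional)}

\subsubsection*{Step 1. A Packing Bound for Incidence Structures}

\begin{lem}\label{lem:key}
Let $0<\delta\le1$ and $0<\eta\le\min\{\delta^2/4,1/40\}$. Let $\CC\subset\BB$ have at most $k$ elements, and let $J$ be a nonempty finite set. For each $i\in J$, let $x_i\in\BB$, and let $A_i\subset\CC$ consist of exactly $m$ points with pairwise distances at least $\delta$. Assume that
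\begin{itemize}
\item[(P1)] $|\ip c{x_i-c}|\le\eta$ whenever $c\in A_i$;
\item[(P2)] there are $b_c\ge0$ with $\sum_cb_c\le\eta^2|J|$ such that, for all $c\in\CC$ and $v\in\BB$,
\[
\#\{i\in J:\ c\in A_i,\ |\ip v{x_i-c}|>\eta\}\le b_c.
\]
\end{itemize}
Put $L=\log(128/\delta^4)$ and $\Lambda=\log(1/\eta)$. Then $\log m\le4L+32L\log k/\Lambda$.
\end{lem}

\begin{proof}
Let $d_c=\#\{i:c\in A_i\}$ and discard the centers with $d_c=0$. Put
\[
D_c=d_c+mb_c/\eta^2,\qquad\nu(c)=\frac{D_c}{m|J|}.
\]
Then $1\le\nu(\CC)\le2$ and $b_c/D_c\le\eta^2/m$. Tensor-valued functions on $\CC$ carry the $L^2(\nu)$ norm. Those on $J$ carry the $L^2$ norm of the uniform distribution. We denote both by $\|\cdot\|_2$. The operators
\[
(QW)(i)=\frac1m\sum_{c\in A_i}W(c),\qquad(Q^*V)(c)=\frac1{D_c}\sum_{i:\,c\in A_i}V(i)
\]
are adjoint. Define $W_0=1$ and, for $j\ge1$,
\[
V_j(i)=\frac1m\sum_{c\in A_i}(x_i-c)^{\otimes2}\otimes W_{j-1}(c),\qquad W_j=Q^*V_j.
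\]
Each $W_j(c)$ is a nonnegative combination of tensor products of squares. Hence
\begin{equation}\label{eq:pos}
\ip{W_j(c)}{W_j(c')}\ge0\qquad\text{for all }j,c,c'.
\end{equation}

\emph{Lower bound on $\|W_j\|_2$.} Write $W=W_{j-1}$. Expand $\|V_j(i)\|^2$, and use \eqref{eq:pos} and $\|x_i-c\|\le2$. This gives
\begin{equation}\label{eq:Vj}
\|V_j\|_2\le4\|QW\|_2.
\end{equation}
Let $U(c)=c^{\otimes2}\otimes W(c)$, so that $\|U\|_2\le\|W\|_2$. Then
\[
\|W_j\|_2\|W\|_2\ge\ip{V_j}{QU}=\frac1{|J|m^2}\sum_{i\in J}\sum_{c,c'\in A_i}\ip c{x_i-c'}^2\ip{W(c)}{W(c')}.
\]
For distinct $c,c'\in A_i$, (P1) gives
\[
\ip c{x_i-c'}+\ip{c'}{x_i-c}=\|c-c'\|^2+\ip c{x_i-c}+\ip{c'}{x_i-c'}\ge\delta^2/2.
\]
So the squares of the two terms on the left have mean at least $\delta^4/16$. Drop the terms with $c=c'$, symmetrize in $(c,c')$, and use \eqref{eq:pos} and $d_c\le D_c$. We obtain
\begin{equation}\label{eq:Wj}
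\|W_j\|_2\|W\|_2\ge\frac{\delta^4}{16}\Big(\|QW\|_2^2-\frac1m\|W\|_2^2\Big).
\end{equation}

Let $a=\delta^4/128=e^{-L}$ and $\rho_j=\|QW_j\|_2/\|W_j\|_2$. Initially $\|W_0\|_2\ge1$ and $\rho_0\ge1/\sqrt2$. Suppose that $\rho_{j-1}^2\ge2/m$. Then \eqref{eq:Wj} gives
\[
\|W_j\|_2\ge4a\rho_{j-1}^2\|W_{j-1}\|_2>0.
\]
Also $\|W_j\|_2^2=\ip{V_j}{QW_j}\le\|V_j\|_2\|QW_j\|_2$. By \eqref{eq:Vj}, it follows that
$\rho_j\ge\|W_j\|_2/\|V_j\|_2\ge a\rho_{j-1}$.

We can now use induction on $j$. If $m\ge a^{-2j}$, then $\rho_{j-1}^2\ge a^{2j-2}/2\ge2/m$. So $\rho_j\ge a^j/\sqrt2$ and $\|W_j\|_2\ge a^{2j-1}\|W_{j-1}\|_2$. Therefore
\begin{equation}\label{eq:low}
\|W_j\|_2^2\ge e^{-2Lj^2}\qquad\text{whenever }2jL\le\log m.
\end{equation}

\emph{Upper bound on $\|W_j\|_2$.} A path is a sequence $(c_0,i_1,c_1,\dots,i_j,c_j)$ with $c_{s-1},c_s\in A_{i_s}$ for all $s$. Attach to it the tensor and the weight
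\[
T=\bigotimes_{s=1}^j(x_{i_s}-c_s)^{\otimes2},\qquad
\omega=\nu(c_0)\prod_{s=1}^j\frac1{mD_{c_{s-1}}}=\nu(c_j)\prod_{s=1}^j\frac1{mD_{c_s}}.
\]
The paths starting at $c$ have total weight at most $\nu(c)$, and $\nu(c)W_j(c)$ is the sum of $\omega T$ over these paths. In particular $\omega$ has total mass at most $2$.

Let $q=1+\log m/(2\Lambda)$, so that $\eta^{2q}=\eta^2/m$. By (P2), for all $c$ and all $v\in\BB$,
\begin{equation}\label{eq:one}
\frac1{D_c}\sum_{i:\,c\in A_i}|\ip v{x_i-c}|^{2q}\le\eta^{2q}+4^q\frac{\eta^2}m\le(5\eta^2)^q.
\end{equation}
Fix $S=\bigotimes_sv_s^{\otimes2}$ with all $v_s\in\BB$. Use the second expression for $\omega$, and sum over $c_0,i_1,c_1,i_2,\dots$ in this order. Each sum over $c_{s-1}$ cancels a factor $1/m$, and each sum over $i_s$ is bounded by \eqref{eq:one}. Thus
\[
\|\ip ST\|_{L^q(\omega)}\le2^{1/q}(5\eta^2)^j.
\]
For fixed $c$, the tensor $4^{-j}W_j(c)$ is a combination of such tensors $S$, with nonnegative coefficients of sum at most one. Minkowski's inequality gives $\|\ip{W_j(c)}T\|_{L^q(\omega)}\le2^{1/q}(20\eta^2)^j$. By H\"older's inequality, for $j\ge1$,
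\begin{align}
\|W_j\|_2^2=\sum_{\rm paths}\omega\,\ip{W_j(c_0)}T
&\le2^{1-1/q}\Big(\sum_{c\in\CC}\|\ip{W_j(c)}T\|^q_{L^q(\omega)}\Big)^{1/q}\nonumber\\
&\le2k^{1/q}(20\eta^2)^j\le k^{1/q}e^{-j\Lambda}.\label{eq:up}
\end{align}

\emph{Comparison.} Take $j=\lfloor\min\{\Lambda,\log m\}/(4L)\rfloor$. Suppose first that $j=0$. Then either $\log m<4L$, or $\Lambda<4L$ and $\log m\le\log k\le4L\log k/\Lambda$. Both cases give the claim.

If $j\ge1$, then \eqref{eq:low} and \eqref{eq:up} give $(\log k)/q\ge j\Lambda-2Lj^2\ge j\Lambda/2$. Hence
\[
4\log k\ge j(2\Lambda+\log m)\ge\frac{\min\{\Lambda,\log m\}}{8L}\max\{\Lambda,\log m\}=\frac{\Lambda\log m}{8L}.\qedhere
\]
\end{proof}

\subsubsection*{Step 2. Perturbing the Centers}

Return to the setting of the theorem, and let $I_0=\{i:|N_i|\ge2\}$. We claim that for any vectors $v_c\in\BB$, $c\in\CC$,
\begin{equation}\label{eq:stab}
\Theta:=\frac1n\sum_{i\in I_0}\max_{c\in N_i}|\ip{v_c}{x_i-c}|\le3\sqrt t.
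\end{equation}
Let $s>0$, let $\xi_c$ be independent random signs, and put $\CC'=\{c+s\xi_cv_c:c\in\CC\}$. We have
\[
\varphi_{c+s\xi_cv_c}(x)\ge\varphi_c(x)+2s\xi_c\ip{v_c}{x-c}-s^2.
\]
Using a nearest center shows that $\E\varphi_{\CC'}(x_i)\ge\varphi_\CC(x_i)-s^2$ for every $i$.

For $i\in I_0$, let $c$ attain the maximum in \eqref{eq:stab}, and let $c'\ne c$ be another element of $N_i$. For real $y,y'$ we have $\E\max\{\xi_cy,\xi_{c'}y'\}=\frac12\E|\xi_cy-\xi_{c'}y'|\ge|y|/2$. Using the better of these two centers gives
\[
\E\varphi_{\CC'}(x_i)\ge\varphi_\CC(x_i)-t-s^2+s|\ip{v_c}{x_i-c}|.
\]
Average over $i$, and use $\Phi_X(\CC')\le G(X)\le\Phi_X(\CC)+t$. This gives $s\Theta\le2t+s^2$. The choice $s=\sqrt t$ proves \eqref{eq:stab}.

\subsubsection*{Step 3. Removing Exceptional Points}

Let $\eta=t^{1/8}$. In proving \eqref{eq:packing} we may assume $\eta\le1/40$, since otherwise the claim is vacuous for $C\ge40$. By \eqref{eq:stab} and Markov's inequality, for any choice of $(v_c)$, at most $3\eta^3n$ indices $i\in I_0$ have $\max_{c\in N_i}|\ip{v_c}{x_i-c}|>\eta$.

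First remove from $I_0$ the indices with this property for the choice $v_c=c$. Then process the centers one at a time. At the center $c$, choose $v_c\in\BB$ to maximize the number of remaining indices with $c\in N_i$ and $|\ip{v_c}{x_i-c}|>\eta$. Call this number $b_c$ and remove those indices.

The removed sets are disjoint. So the bound above, applied to the vectors just chosen, gives $\sum_cb_c\le3\eta^3n$. Let $I$ be the set that remains; then $|I_0\setminus I|\le6\eta^3n$. On $I$, the sets $N_i$ satisfy (P1). By the maximality of each $v_c$, they also satisfy the displayed inequality of (P2).

\subsubsection*{Step 4. Putting Pieces Together}

Fix $2t^{1/16}\le\delta\le1$, so that $\eta\le\delta^2/4$. Let $m$ be the least integer with $\log m>4L+32L\log k/\Lambda$, and let $J=\{i\in I:M(N_i,\delta)\ge m\}$. If $|J|\ge3\eta n$, then $\sum_cb_c\le\eta^2|J|$. Choosing $m$ separated points $A_i\subset N_i$ for each $i\in J$ would then contradict Lemma \ref{lem:key}. Hence $M(N_i,\delta)<m$ for all but $9\eta n$ indices $i\in[n]$. Since $L\le4\log(4/\delta)$ and $\Lambda=\frac18\log(1/t)$, this proves \eqref{eq:packing}.

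For \eqref{eq:width}, Lemma \ref{lem:gauss}(ii) gives $w(N_i)\lesssim\int_0^1\sqrt{\log M(N_i,\delta)}\,d\delta$. Average over $i$. Use $M(N_i,\delta)\le k$ when $\delta<2t^{1/16}$ and, at each other scale, for the exceptional indices. This yields
\[
\frac1n\sum_iw(N_i)\lesssim\sqrt d\int_0^1\sqrt{\log(4/\delta)}\,d\delta+t^{1/16}\sqrt{\log k}\lesssim\sqrt d,
\]
because $t^{1/16}\lesssim1/\sqrt{\log(1/t)}$. \qed

\section{Proof of Theorem \ref{thm:lower} (Minimax Lower Bound)}\label{app:lower}

Padding with zeros lets us work in $\R^B$. The data below are random and independent of the seed, so it suffices to treat deterministic protocols. Throughout, $B_0$ is sufficiently large.

A \emph{template} consists of nonzero points $u_1,\dots,u_n\in\BB$, nonempty sets $A_1,\dots,A_n\subset\R^B$ and a set $I\subset[n]$, such that
\begin{itemize}
\item[(T1)] $|\bigcup_iA_i|\le k$, and for each $i$ both $\|a\|$ and $\ip a{u_i}$ are constant over $a\in A_i$.
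\end{itemize}
Let $O$ be a Haar orthogonal matrix. Let $\zeta_i$ be independent uniform unit vectors for $i\in I$, and let $\zeta_i=0$ otherwise. The data are $x_i=(Ou_i+\zeta_i)/2\in\BB$.

\subsubsection*{Step 1. The Loss in Breaking One Tie}

Let $i\in I$, and let $a_i\in A_i$ be any measurable function of $O$ and all the messages. We claim that
\begin{equation}\label{eq:tie}
\E\max_{a\in A_i}\ip{Oa}{\zeta_i}-\E\ip{Oa_i}{\zeta_i}\ge\frac{w(A_i)}{25\sqrt B}.
\end{equation}
Let $\bar\zeta_i$ be the conditional mean of $\zeta_i$ given $O$ and the messages. Then $\E\ip{Oa_i}{\zeta_i}\le\E\max_{a\in A_i}\ip{Oa}{\bar\zeta_i}$. Given $O$, the points are independent. So $\bar\zeta_i$ is a function of $Ou_i$ and $f_i(x_i)$, and hence of $(Ou_i,\zeta_i)$.

Given $O$, the vector $\bar\zeta_i$ takes at most $2^B$ values. Write $\bar\zeta_i=\|\bar\zeta_i\|v$ with $v$ a unit vector. One coordinate of $\zeta_i$ has density at most $C\sqrt B(1-y^2)^{(B-3)/2}$. A union bound over the values of $v$ gives
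\[
\E\|\bar\zeta_i\|=\E\ip{\zeta_i}v\le0.9+C\sqrt B\,2^B(0.19)^{(B-3)/2}\le0.95,
\]
because $2\sqrt{0.19}<1$.

Let $\xi$ be either $\zeta_i$ or $\bar\zeta_i$, and let $\xi^\perp$ be its component orthogonal to $Ou_i$. By (T1), all $a\in A_i$ have the same component along $u_i$, and $\E\ip{Ou_i}\xi=0$. Given $(Ou_i,\zeta_i)$, the vector $O^T\xi^\perp$ is uniform on the sphere of radius $\|\xi^\perp\|$ in $u_i^\perp$. Thus, with $g'\sim N(0,I_{B-1})$,
\[
\E\max_{a\in A_i}\ip{Oa}\xi=\frac{\E\|\xi^\perp\|}{\E\|g'\|}\,w(A_i).
\]
We have $\E\|\zeta_i^\perp\|\ge\E\|\zeta_i^\perp\|^2=1-1/B\ge0.99$ and $\E\|g'\|\le\sqrt B$. This proves \eqref{eq:tie}.

This also proves Remark \ref{rem:given}. Take $I=[n]$ and $u_i=e_1$. Let every $A_i$ be the same set $A$ of $k$ unit vectors in $e_1^\perp$ with pairwise distances at least $1$, and give the decoder the centers $OA/2$. The loss at each point is half the left side of \eqref{eq:tie}, and $w(A)\gtrsim\sqrt{\log k}$ by Lemma \ref{lem:gauss}(iii).

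\subsubsection*{Step 2. Stable Templates}

Call a template \emph{$\gamma$-stable} if the following holds.
\begin{itemize}
\item[(T2)] For every $z\in[k]^n$, let $c_i$ be the mean of the $u_j$ with $z_j=z_i$. Then there are $a_i\in A_i$ such that, with $T_i=\ip{u_i-a_i}{c_i-a_i}$ and $D=\frac1n\sum_i\|c_i-a_i\|^2$,
\[
\frac1n\sum_iT_i\le\frac D4+\gamma.
\]
\end{itemize}
We claim that for a $\gamma$-stable template, every protocol satisfies
\begin{equation}\label{eq:template}
\E\,\Ex_X(\hat z)\ge\frac1{50n\sqrt B}\sum_{i\in I}w(A_i)-C\Big(\gamma+\frac{|I|\log k}{nB}+\frac{k^2}n\Big).
\end{equation}
By (T1), $\varphi_a(u_i)$ does not depend on $a\in A_i$. Let $\bar\varphi$ be its average over $i$. Using the centers $Oa$ with $a\in\bigcup_iA_i$ gives
\begin{equation}\label{eq:opt}
G(2X)\ge\bar\varphi+\frac2n\sum_i\max_{a\in A_i}\ip{Oa}{\zeta_i}.
\end{equation}

Now take $c_i$ and $a_i$ from (T2) for $z=\hat z$. These are functions of the messages. Put $\zeta=[\zeta_1,\dots,\zeta_n]$ and $K=\max_{z'\in[k^2]^n}\|\zeta P_{z'}\|_F^2/n$. The pairs $(\hat z_i,a_i)$ define a partition into at most $k^2$ classes, and $c_i-a_i$ is constant on each class. By Cauchy--Schwarz,
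\[
\frac2n\sum_i\ip{O(c_i-a_i)}{\zeta_i}\le2\sqrt{DK}\le D/2+2K.
\]
Also $\varphi_{c_i}(u_i)=\varphi_{a_i}(u_i)+2T_i-\|c_i-a_i\|^2$. Therefore
\begin{align}
G_{2X}(\hat z)&=\frac1n\sum_i\varphi_{c_i}(u_i)+\frac2n\sum_i\ip{Oc_i}{\zeta_i}+\frac1n\|\zeta P_{\hat z}\|_F^2\nonumber\\
&\le\bar\varphi+2\gamma+\frac2n\sum_i\ip{Oa_i}{\zeta_i}+3K.\label{eq:dec}
\end{align}

It remains to bound $\E K$. Deleting the zero columns of $\zeta$ can only increase $\|\zeta P_{z'}\|_F$. For $g\sim N(0,I_B)$ we have $\E[g\mid g/\|g\|]=(\E\|g\|)\,g/\|g\|$ and $(\E\|g\|)^2\gtrsim B$. Jensen's inequality and Lemma \ref{lem:chi} give $\E K\lesssim|I|\log k/(nB)+k^2/n$. Subtract \eqref{eq:dec} from \eqref{eq:opt}, apply \eqref{eq:tie}, and use $\Ex_{2X}=4\Ex_X$. This proves \eqref{eq:template}.

In the next two steps we describe each template before scaling it into $\BB$. Scaling down preserves (T1) and (T2).

\subsubsection*{Step 3. The Case $2\le k\le B$}

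Let $\alpha=\alpha_0\min\{1,k/\sqrt B\}$, where $\alpha_0$ is a small universal constant. For each pair $\{j,l\}\subset[k]$, take $\lfloor\alpha n/k^2\rfloor$ points $u_i=e_j+e_l$, with $A_i=\{e_j,e_l\}$. These points form $I$, and $\alpha n/8\le|I|\le\alpha n/2$. Distribute the other points as evenly as possible over $e_1,\dots,e_k$, with $A_i=\{u_i\}$, and call them anchors. Each $e_j$ carries at least $n/(4k)$ anchors. Property (T1) is clear.

We show that the template is $4\alpha^2/k$-stable. Fix $z$. Each cluster mean is supported on $[k]$ and has entries in $[0,1]$ with sum at most $2$. For $u_i=e_j+e_l$ with $c_i(j)\ge c_i(l)$, choose $a_i=e_j$, so that $T_i=c_i(l)$. Anchors have $T_i=0$. Let $\rho_j$ be the distance from $e_j$ to the nearest cluster mean. The anchors contribute at least $\frac1{4k}\sum_j\rho_j^2$ to $D$.

\emph{Suppose that some $\rho_j\ge1/10$.} Lemma \ref{lem:sym} with $s=1$ gives
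$T_i\le\frac14\|c_i-a_i\|^2+e^7c_i(j)c_i(l)$ for $i\in I$. Each cluster mean $c$ has $\sum_{j<l}c(j)c(l)\le2$. So the last terms contribute at most $e^7(\alpha/k^2)\cdot2k$ to $\frac1n\sum_iT_i$. For small $\alpha_0$ this is at most $1/(1600k)$, which is covered by the anchors' share of $D/4$.

\emph{Suppose that all $\rho_j<1/10$.} Then the cluster means are exactly $e_j+v_j$ for $j\in[k]$, with $\|v_j\|=\rho_j$. Consider $u_i=e_j+e_l$. If $c_i$ is neither $e_j+v_j$ nor $e_l+v_l$, then $T_i\le1/10\le\frac14\|c_i-a_i\|^2$. If $c_i=e_j+v_j$, then $T_i=v_j(l)$. Points of this second kind contribute at most
\[
\frac\alpha{k^2}\sum_j\|v_j\|_1\le\frac\alpha{k^{3/2}}\sum_j\rho_j\le\frac1{16k}\sum_j\rho_j^2+\frac{4\alpha^2}k.
\]
This proves (T2).

After scaling by $1/\sqrt2$, we have $w(A_i)=1/\sqrt{2\pi}$ for $i\in I$. The first term of \eqref{eq:template} is therefore $\gtrsim\alpha/\sqrt B$. The subtracted term is
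\[
\lesssim\frac\alpha{\sqrt B}\Big(\alpha_0+\frac{\log B}{\sqrt B}\Big)+B^{-4}.
\]
Choose $\alpha_0$ small and then $B_0$ large. We obtain $\E\,\Ex_X(\hat z)\gtrsim\min\{k/B,B^{-1/2}\}\gtrsim r(k,B)$.

\subsubsection*{Step 4. The Case $B<k\le B^{\log B}$}

Put
\[
N=\lfloor B^{3/4}\rfloor,\qquad s=\Big\lfloor\min\Big\{\frac{\log k}{\log B},\frac{\log B}{100}\Big\}\Big\rfloor,\qquad H=\Big\lfloor\frac k{(4N)^s}\Big\rfloor.
\]
Then $s\ge1$ and $s\ge\log k/(200\log B)$. Also $H\ge1$, since $(4N)^s\le B^s\le k$. By Lemma \ref{lem:gauss}(iii), there are unit vectors $\beta_1,\dots,\beta_H\in\R^{\lfloor B/2\rfloor}$ with pairwise distances at least $1$. For $h\in[H]$ and $\theta\in[N]^{2s}$, consider the point
\[
u=(4\sqrt s\,\beta_h,\ e_{\theta_1},\dots,e_{\theta_{2s}})\in\R^{\lfloor B/2\rfloor}\times(\R^N)^{2s}\subset\R^B.
\]
There are $HN^{2s}\le k^2\le n$ such points. Distribute $u_1,\dots,u_n$ over them as evenly as possible, so that each is used at most $2n/(HN^{2s})$ times. Let $I=[n]$. Let $A_i$ consist of the vectors obtained from $u_i$ by setting $s$ of its last $2s$ blocks to zero. Then $|\bigcup_iA_i|\le H4^sN^s\le k$, and (T1) holds.

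To check (T2), fix $z$. A cluster mean has the form $(c^0,c^1,\dots,c^{2s})$, where $c^1,\dots,c^{2s}$ are probability vectors. For $u_i$ with parameters $(h,\theta)$, put $y_l=c_i^l(\theta_l)$ for $l\in[2s]$. Let $a_i$ keep the $s$ blocks with the largest $y_l$. Then $T_i$ is the sum of the $s$ smallest $y_l$, and $\|c_i-a_i\|^2$ is at least the sum of $(1-y_l)^2$ over the kept blocks.

If $\|c_i^0-4\sqrt s\beta_h\|\ge2\sqrt s$, then $T_i\le s\le\frac14\|c_i-a_i\|^2$. For each cluster mean, this condition fails for at most one $h$. When it fails, Lemma \ref{lem:sym} gives
\[
T_i\le\tfrac14\|c_i-a_i\|^2+e^{7s}S_{s+1}(y).
\]
For a fixed cluster mean, the average of $S_{s+1}(y)$ over all $\theta\in[N]^{2s}$ is $\binom{2s}{s+1}N^{-s-1}$. Summing over the at most $k$ means shows that (T2) holds with
\[
\gamma=e^{7s}\,\frac{2k}H\binom{2s}{s+1}N^{-s-1}\le\frac{4e^{7s}16^s}N\le\frac{4e^{10s}}N\lesssim B^{-0.65}.
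\]

Scale by $1/\sqrt{18s}$. Group the last $2s$ blocks into $s$ pairs, and keep in each pair the block with the larger Gaussian coordinate. This shows that $w(A_i)\ge s/\sqrt{18\pi s}$. The first term of \eqref{eq:template} is thus $\gtrsim\sqrt{s/B}$. The subtracted term is $\lesssim B^{-0.65}+(\log B)^2/B+B^{-4}$. Hence
\[
\E\,\Ex_X(\hat z)\gtrsim\sqrt{\frac sB}\gtrsim\sqrt{\frac{\log k}{B\log B}}\gtrsim r(k,B).
\]
This completes the proof. \qed

\section{Technical Lemmas}

\begin{lem}[Standard facts; see, e.g., \cite{Ver}]\label{lem:gauss}
Let $g$ be a standard Gaussian vector.
\begin{itemize}
\item[(i)] If $F_1,\dots,F_K$ are $\ell$-Lipschitz, then $\E\max_j(F_j(g)-\E F_j(g))\le\ell\sqrt{2\log K}$ and $\E\max_j(F_j(g)-\E F_j(g))^2\lesssim\ell^2\log(2K)$.
\item[(ii)] (Dudley) For finite $A\subset\BB$, $w(A)\lesssim\int_0^1\sqrt{\log M(A,\delta)}\,d\delta$.
\item[(iii)] The unit sphere of $\R^q$ contains at least $e^{q/C}$ points with pairwise distances at least $1$. Any finite set $A$ with such distances has $w(A)\gtrsim\sqrt{\log|A|}$ (Sudakov).
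\end{itemize}
\end{lem}

\begin{lem}\label{lem:chi}
A $q\times n$ standard Gaussian matrix $Z$ satisfies $\E\max_{z\in[K]^n}\|ZP_z\|_F^2\le4n\log K+2Kq$.
\end{lem}
\begin{proof}
Each $\|ZP_z\|_F^2$ is chi-squared with at most $Kq$ degrees of freedom, so $\E\exp(\|ZP_z\|_F^2/4)\le2^{Kq/2}$. By Jensen's inequality, the expected maximum is at most $4\log(K^n2^{Kq/2})$.
\end{proof}

\begin{lem}\label{lem:sym}
Let $1\ge y_1\ge\dots\ge y_{2s}\ge0$, and let $S_{s+1}$ be the elementary symmetric polynomial of degree $s+1$. Then
\[
\sum_{l>s}y_l\le\frac14\sum_{l\le s}(1-y_l)^2+e^{7s}S_{s+1}(y).
\]
\end{lem}
\begin{proof}
Let $T$ be the left side and let $h=\#\{l\le s:y_l<1/2\}$. If $T\le h/16$, the first term on the right suffices. Otherwise $y_s\ge T/s>h/(16s)$. We use $x^x\ge e^{-1/e}$ with $x=h/(16s)$ and the convention $0^0=1$. This gives
\[
S_{s+1}(y)\ge T\prod_{l\le s}y_l\ge T\,2^{-s}\Big(\frac h{16s}\Big)^h\ge T\,2^{-s}e^{-16s/e}\ge Te^{-7s}.\qedhere
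\]
\end{proof}

\end{document}
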